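\documentclass[review,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\vp}{\varphi}
\newcommand{\bF}{\bar F}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}
\title{Ross's Loss Conjecture In The Many-Server Limit:\\ Sharp Conditions On The Service Distribution}
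\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ross conjectured that letting a Poisson arrival rate fluctuate cannot reduce the fraction of customers lost. This is false in general. We determine when it is true to leading order for the $M_t/G/n/n$ loss model as $n\to\infty$, for a fixed service distribution on $(0,\infty)$ with finite mean and characteristic function $\vp$. Consider the least long-run blocking fraction over all deterministic or exogenous random arrival rates with a given mean. Its ratio to Erlang's formula tends to one, uniformly in the load, if and only if $\vp$ vanishes at infinity. This covers every service distribution with a density. For loads at least $n-o(n)$, the necessary and sufficient condition is that $\vp$ stays away from $1$ at infinity. For loads at least $n-O(\sqrt n)$, it is that the service distribution is non-arithmetic.
\end{abstract}
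\end{frontmatter}

\section{Introduction}
This paper determines when Erlang's formula is a many-server lower bound for blocking in the non-stationary $M_t/G/n/n$ loss model. With a constant arrival rate and offered load $a$, the long-run fraction of blocked arrivals is the Erlang-B value $B(n,a)$, whatever the service distribution~\cite{sev}. This insensitivity is lost when the rate varies~\cite{dmw}, and the simplest substitute for an exact answer is Erlang's formula at the average load. Numerical experience suggests that the substitute is optimistic~\cite{mw}, and Ross~\cite{ross} conjectured in 1978 that a fluctuating rate can only increase losses. The conjecture is false in general~\cite{heyman}. Indeed, one service density can violate it for every $n$ (Remark~\ref{rem:exact}). The remaining question is whether the violation can matter: can a large system reduce its blocking by a fixed percentage by rearranging its traffic in time?

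Our starting point is the work of Chakraborty and Honnappa~\cite{ch}, who study this model without tracking ages or residual service times, and propose the fluid fraction of blocked arrivals as a measure of congestion. The fluid scale is too coarse for our question, since $B(n,a)$ has order $n^{-1/2}$ at critical load and is exponentially small when $a/n$ is fixed below one. Moreover, a competing arrival rate may depend on $n$ and may oscillate as fast as customers arrive.

We answer the question for every fixed service distribution on $(0,\infty)$ with finite mean. Let $\vp$ be its characteristic function. Let $\cR(n,a)\le1$ be the infimum of the long-run blocking fraction over all deterministic or exogenous random rates of load $a$, divided by $B(n,a)$. Theorem~\ref{thm:main} gives three equivalences.
\begin{center}
\begin{tabular}{l|l}
$\cR(n,a_n)\to1$ for all sequences with & if and only if\\ \hline
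$a_n>0$ & $\vp(\om)\to0$ as $\om\to\infty$\\
$a_n\ge n-o(n)$ & $\liminf_{\om\to\infty}|1-\vp(\om)|>0$\\
$a_n\ge n-O(\sqrt n)$ & $\vp(\om)\ne1$ for all $\om\ne0$
\end{tabular}
\end{center}
The first condition holds whenever the service time has a density, as assumed in~\cite{ch}. For such systems Ross's inequality holds up to a factor $1-o(1)$ that depends on neither the load nor the arrival profile. The error is relative, so the statement retains its content when blocking is exponentially rare.

The proof bounds the losses from below by functionals of the infinite-server process. Outside overload, a rate that competes with Erlang's formula must keep the offered load nearly flat. The offered load is a convolution of the rate, and the three conditions on $\vp$ govern how finely this convolution can be inverted. At critical load we apply the decomposition of~\cite{ch}, into a centered noise and a Volterra integral, to the blocked customers, and then use Jensen's inequality. Below critical load, losses occur in rare short clumps, and the main difficulty is that the rate has no a priori regularity. We show that it cannot hide a high offered load in periods without arrivals, and that the departure rate is nearly constant on the time scale of a clump. The loss in a clump is then close to a convex function of the offered load. Sinusoidal rates and periodic bursts show that the conditions are necessary.

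\paragraph{\bf Related Literature}
Ross~\cite{ross} made one conjecture on delay in the single-server queue and one on loss in queues of finite capacity. Rolski~\cite{rolski} proved that a constant rate minimizes the mean delay. For loss, Heyman~\cite{heyman} gave a counterexample, while positive results for special models with one server or with exponential service appear in~\cite{fr,niu,sg1,sg2}. We know of no published result that covers arbitrary rates, many servers and general service times. The fluid analysis begun in~\cite{ch} is developed by Wang and Chakraborty~\cite{wc1,wc2}, who identify the limit as a reflection with memory. Lemma~\ref{lem:min} is an elementary version of their minimality property~\cite[Theorem 3.17]{wc2}; we do not use the fluid limit theorems themselves. Three further ideas are borrowed. The summation over clumps follows the double-sum method of Pickands~\cite{pickands}. The Hessian computation in Lemma~\ref{lem:walk} is modeled on the concavity of Poisson rounding for matroid rank functions~\cite{dry}. The weak limit argument in Proposition~\ref{prop:sine} is the classical device for comparing the two tails of a Fourier--Stieltjes transform; see~\cite{dk}.

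\section{Preliminaries}
We collect three lemmas that do not involve the loss system.

\subsection{Poisson tails.}
Write $\pi_m(k)=e^{-m}m^k/k!$, and for $n\ge1$ and $a>0$ put
$$
B(n,a)=\frac{\pi_a(n)}{\sum_{k\le n}\pi_a(k)},\qquad \Gamma(m)=\sum_{y\ge1}y\,\pi_m(n+y),\qquad K=\frac{n-a}{\sqrt n}.
$$
The function $\Gamma$ is increasing and convex. When $a<n$ we also put
$$
\rho=\frac an,\qquad \si=\frac1{1-\rho},\qquad g=n-a,\qquad \ga=\rho\si^2\pi_a(n).
$$
Then $g=\si K^2$, $n=\si^2K^2$ and $K^2\ga=a\pi_a(n)\le aB(n,a)$.

\begin{lemma}\label{lem:poisson}
Let $a<n$ and $m=a(1+\theta/g)=a+\rho\si\theta\ge0$.
\begin{enumerate}
\item[(a)] We have $\pi_m(n)\le\pi_a(n)e^\theta$. If $\theta\le K^2/2$, then $m\le2a$, $m/n\le1-\frac1{2\si}$, and
$$
\pi_m(n+y)\le2\ga\si^{-2}e^\theta\Big(1-\frac1{2\si}\Big)^{y-1}\quad(y\ge1),\qquad \Gamma(m)\le8\ga e^\theta .
$$
\item[(b)] If $K\to\infty$, then $aB(n,a)\sim K^2\ga$. Moreover, uniformly in $|\theta|\le3\log K$ and $1\le y\le\si\sqrt K$,
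$$
\pi_m(n+y)\sim\ga\si^{-2}e^\theta\rho^{y-1},\qquad \Gamma(m)\ge(1-o(1))\ga e^\theta .
$$
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts rest on the identity
$$
\pi_m(n+y)=\pi_a(n)\rho^y\,e^{-a\theta/g}(1+\theta/g)^{n+y}\prod_{i=1}^y(1+i/n)^{-1}.
$$
For (a), use $1+x\le e^x$, $\theta/g\le1/(2\si)$ and $\pi_m(n+y)\le\pi_m(n)(m/n)^y$. For (b), Chebyshev's inequality gives $\sum_{k>n}\pi_a(k)\le K^{-2}$. The logarithm of the factor multiplying $\pi_a(n)\rho^y$ is $\theta+O(y|\theta|/g+\theta^2/K^2+y^2/n)=\theta+o(1)$. Finally $\sum_{y\ge1}y\rho^{y-1}=\si^2$ and $\sum_{y\ge1}y^2\rho^{y-1}\le2\si^3$, so that
\begin{equation}\label{eq:tail}
\sum_{y>\si\sqrt K}y\rho^{y-1}\le2\si^2/\sqrt K .
\end{equation}
This gives the lower bound on $\Gamma(m)$.
\end{proof}

\subsection{Maxima of Poisson random walks.}
For nonnegative $x_0,\dots,x_J$, with an empty maximum equal to zero,
\begin{equation}\label{eq:max}
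\max_jx_j=\sum_j\Big(x_j-\max_{i>j}x_i\Big)^+\ge\sum_jx_j-\sum_{i<j}x_i\wedge x_j .
\end{equation}
Fix $\rho\in(0,1)$, $\si=1/(1-\rho)$, $\ep\in(0,1]$ and $J\ge1$. Call $\theta=(\theta_0,\dots,\theta_J)$ \emph{admissible} if
\begin{equation}\label{eq:alpha}
\alpha_j:=\ep\rho\si^2+\rho\si(\theta_j-\theta_{j-1})\ge0,\qquad1\le j\le J .
\end{equation}
Let $X_j=\sum_{i=1}^j(P_i-P_i')$, where $P_i$ and $P'_i$ are independent Poisson variables with means $\alpha_i$ and $\ep\si^2$. Put $k_j=\min_{j<i\le J}(X_j-X_i)^+$, with $k_J=\infty$, and
$$
\Phi(\theta)=\sum_{j=0}^Je^{\theta_j}\,\E\big(1-\rho^{k_j}\big).
$$

\begin{lemma}\label{lem:walk}
There is a probability vector $(p_0,\dots,p_J)$ such that every admissible $\theta$ satisfies
$\Phi(\theta)\ge\Phi(0)(1+\sum_jp_j\theta_j)$. Moreover $\Phi(0)\ge(J+1)(\ep-C_0\ep^{5/4})$, where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $r=1/\rho$, so $r-1=1/(\rho\si)$ and $\E r^{X_j}=e^{\theta_j-\theta_0}$. The identity in~\eqref{eq:max} and independence of increments give $\Phi(\theta)=e^{\theta_0}\E r^{\max_jX_j}$. Fix $b>0$. For $\theta_0\ge-b$, let $P_0$ be an independent Poisson variable with mean $\alpha_0=\rho\si(\theta_0+b)$. Then
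$$
\Phi(\theta)=e^{-b}\,\E f,\qquad f=r^{P_0+\max_jX_j}.
$$
The map $\theta\mapsto\alpha$ is affine, and $\partial_{\alpha_j}\E f=\E\Delta_jf$, where $\Delta_j$ is the change caused by adding one to $P_j$.

Let $u_j=\max_{i\ge j}X_i-\max_iX_i\le0$, which is nonincreasing in $j$. Adding one to $P_j$ raises the exponent by $(u_j+1)^+$. For $i\le j$, adding one to $P_i$ and one to $P_j$ raises it by $\max(0,u_i+1,u_j+2)$. Checking the cases $u_j=0$, $u_j=-1$ and $u_j\le-2$, we find
$$
\Delta_i\Delta_jf=f\big[(r-1)^2\mathbf 1_{\{u_i=u_j=0\}}+(r-1)\mathbf 1_{\{u_i=u_j=-1\}}\big].
$$
This matrix is positive semidefinite. As $b$ is arbitrary, $\Phi$ is convex on the admissible set. Also $\Delta_0f\ge\dots\ge\Delta_Jf\ge0$, so $\partial_{\theta_j}\Phi\ge0$. Adding a constant $c$ to every $\theta_j$ multiplies $\Phi$ by $e^c$, so these derivatives sum to $\Phi$. The tangent plane at $0$ gives the first claim.

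For $\theta=0$, extend $X$ to an infinite random walk and let $k=\inf_{i\ge1}(-X_i)^+$. Then $\Phi(0)\ge(J+1)\E(1-\rho^k)$. The supremum $W=\sup_{i\ge0}X_i$ is integrable, and $W-k=X_1+W'$, where $W'$ has the law of $W$. Hence $\E k=-\E X_1=\ep\si$.

Put $v=\ep\si^2$. If $v\le1$, then $k\le P_1'$ gives $\E k(k-1)^2\le v^3+v^2\le2v^{3/2}$. If $v>1$, then $\E k(k-1)^2\le\E|X_1|^3\le Cv^{3/2}$, because $|\E X_1|\le\sqrt v$. By Cauchy--Schwarz, $\E k(k-1)\le C\ep^{5/4}\si^2$ with $C$ absolute. Now use $1-\rho^k\ge k/\si-k(k-1)/(2\si^2)$.
\end{proof}

\subsection{Stationary intensities.}
Let $S>0$ have distribution $F$ and mean $1$. Put $\bF=1-F$ on $[0,\infty)$, and fix $h_0\in(0,1]$ with $\bF(h_0)\ge1/2$. Let
$$
\vp(\om)=\E e^{i\om S},\qquad \psi(\om)=\int_0^\infty e^{-i\om s}\bF(s)\,ds=\frac{1-\vp(-\om)}{i\om},\qquad\psi(0)=1 .
$$
We consider the following conditions, each of which implies the next.
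\begin{enumerate}
\item[(F1)] $\vp(\om)\to0$ as $\om\to\infty$; that is, $F$ is a Rajchman measure.
\item[(F2)] $\liminf_{\om\to\infty}|1-\vp(\om)|>0$.
\item[(F3)] $\vp(\om)\ne1$ for $\om\ne0$; that is, $F$ is non-arithmetic.
\end{enumerate}
Let $(\xi_t)_{t\in\R}$ be a nonnegative measurable stationary process with mean $1$. Define
$$
\mu_t=(\bF*\xi)_t=\int_0^\infty\bF(s)\xi_{t-s}\,ds,\qquad \eta=\E|\mu_0-1|,\qquad V^u_t=\frac1u\int_{t-u}^t\xi_s\,ds,
$$
and write $(F*V)_t=\int V_{t-s}F(ds)$. Since $\mu_t=\int F(ds)\int_{t-s}^t\xi_v\,dv$, we have the conservation law
\begin{equation}\label{eq:cons}
\mu_t-\mu_{t-u}=u\,(V^u-F*V^u)_t .
\end{equation}
The next lemma recovers flatness of $\xi$ from flatness of $\mu$.

\begin{lemma}\label{lem:flat}
\begin{enumerate}
\item[(a)] Assume (F3). Along any sequence of such processes with $\eta\to0$, we have $\E|\int f(s)(\xi_s-1)\,ds|\to0$ for every $f\in L^1(\R)$.
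\item[(b)] Assume (F2). There is $C$, depending only on $F$, such that for $0<u\le h_0$,
$$
\Pp(V_0^u<1/2)\le C\eta/u,\qquad \E|V_0^u-1|\le C\sqrt{\eta/u}.
$$
\item[(c)] Assume (F1). Along any sequence with $h\to0$ and $\eta=O(h)$, we have $\E|(F*V^h)_0-1|\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The expectation is at most $2\|f\|_1$. So the functions for which it tends to zero form a closed translation-invariant subspace of $L^1(\R)$. It contains $\bF(-s)\mathbf 1_{\{s\le0\}}$, whose Fourier transform has no real zero. By Wiener's theorem~\cite[Ch.~9]{rudin}, the translates of such a function span a dense subspace.

(b) Put $R=16/h_0$, $V=V^u$ and $U=V\wedge R$. The function $\phi(v)=\int_0^v(x\wedge R)\,dx$ satisfies
$$
\phi(y)-\phi(x)-\phi'(x)(y-x)\ge\tfrac12(y\wedge R-x\wedge R)^2 .
$$
Take $x=V_0$ and $y=V_{-S}$, with $S$ independent of $\xi$. By stationarity and~\eqref{eq:cons},
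$$
\tfrac12\E(U_{-S}-U_0)^2\le\E\big[U_0(V-F*V)_0\big]\le2R\eta/u .
$$
Let $\Sigma$ be the finite measure with $\E(U_t-1)(U_0-1)=\int e^{i\om t}\Sigma(d\om)$. The left side above equals $\int(1-\re\vp)\,d\Sigma$. We have $1-\re\vp(\om)\ge c\,(1\wedge\om^2)$ for some $c>0$. Near zero this follows from Fatou's lemma, and elsewhere from (F2), (F3) and $1-\re\vp\ge|1-\vp|^2/2$. Hence
\begin{equation}\label{eq:spec}
\int(1\wedge\om^2)\,\Sigma(d\om)\le C\eta/u,\qquad\text{and so}\qquad \sup_{|t|\le1}\E(U_t-U_0)^2\le C\eta/u .
\end{equation}

We next bound the truncated mass $e(u)=\E(V^u_0-R)^+$. Note that $\int_{-h_0}^0\xi_s\,ds\le2\mu_0$. If $u\le h_0/2$, the average of $U$ over $[-h_0/2,0]$ is therefore at most $R\mu_0/4$. On $\{V_0>R,\ \mu_0\le2\}$ this average differs from $U_0$ by at least $R/2$. Thus $\Pp(V_0>R)\le C\eta/u$, by~\eqref{eq:spec} and $\Pp(\mu_0>2)\le\eta$. For an integer $k\ge1$, the process $V^{ku}$ is an average of $k$ shifts of $V^u$. Superadditivity of $x\mapsto(x-kR)^+$ on $[0,\infty)$ gives
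\begin{equation}\label{eq:scale}
\E(V_0^u-kR)^+\le e(ku).
\end{equation}
Consequently, for $u\le h_0/2$,
$$
e(u)\le R\,\Pp(V_0>R)+\E(V_0-2R)^+\le C\eta/u+e(2u).
$$
For $h_0/2<u\le h_0$ we have $V_0^u\le R\mu_0/4$, so $e(u)\le C\eta$. Iteration gives $e(u)\le C\eta/u$ for all $u\le h_0$.

Finally, $\bF*V$ is an average of shifts of $\mu$, so $\E|(\bF*U)_0-1|\le\eta+e(u)$. As $0\le\bF*U\le R$, it follows that $\int|\psi|^2d\Sigma=\E((\bF*U)_0-1)^2\le C\eta/u$. The function $|\psi(\om)|^2+1\wedge\om^2$ is bounded away from zero. With~\eqref{eq:spec} this gives $\E(U_0-1)^2\le C\eta/u$. Both claims follow, using $\E|V_0-1|\le2$ when $\eta>u$.

(c) Fix an integer $k$. Put $W=V^h\wedge kR$ and $(\mathcal AW)_t=k^{-1}\sum_{i=0}^{k-1}W_{t-ih}$. Then
$$
F*V^h-1=F*(I-\mathcal A)W+F*(I-\mathcal A)(V^h-W)+F*(V^{kh}-1).
$$
By the spectral representation, the first term has $L^2(\Pp)$ norm at most $kR\sup_\om|\vp(\om)|\min(2,kh|\om|)$, which tends to zero by (F1). By~\eqref{eq:scale} and the bounds in (b), the other terms have $L^1(\Pp)$ norms $O(1/k)$ and $O(1/\sqrt k)$ once $kh\le h_0$. Let $k\to\infty$.
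\end{proof}

\subsection{Notations}
We write $\E^\la$ for expectation given the arrival rate. For a measure $\nu$ on $[0,\infty)$, put $(\bF*\nu)(t)=\int_{[0,t]}\bF(t-s)\,\nu(ds)$. The \emph{Poisson coupling} of two Poisson variables with means $m\le m'$ adds to the first an independent Poisson variable with mean $m'-m$. The centered variables then differ by at most $\sqrt{m'-m}$ in $L^1$.

\section{Model and Results}
\subsection{Description of model.}
\begin{assumption}\label{ass:model}
The system has $n$ servers and no waiting room, and it is empty at time zero.
\begin{enumerate}
\item[i.] The arrival rate $(\la_t)_{t\ge0}$ is a nonnegative measurable process, possibly deterministic. Given $\la$, arrivals are Poisson with rate $\la$.
\item[ii.] With $\Lambda_t=\int_0^t\la_s\,ds$, we have $\E\Lambda_t/t\to a\in(0,\infty)$. We call $a$ the load.
\item[iii.] Service times are iid and independent of the rate and the arrivals. Their distribution $F$ does not depend on $n$, satisfies $F(0)=0$, and has mean $1$.
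\end{enumerate}
\end{assumption}
The unit mean only fixes the unit of time. The rate may depend on $n$ in any way. Periodic rates and the stationary random rates of~\cite{ross} are included.

\subsection{Fraction of blocked arrivals}
Let $L_t$ count the arrivals blocked in $[0,t]$, and define
$$
b_n(\la)=\liminf_{t\to\infty}\frac{\E L_t}{\E\Lambda_t},\qquad
\cR(n,a)=\inf\Big\{\frac{b_n(\la)}{B(n,a)}:\ \la\text{ has load }a\Big\}.
$$
For $\la\equiv a$, Erlang's formula~\cite{sev} states that the long-run and the stationary loss rate equal $aB(n,a)$. Thus $\cR(n,a)\le1$, and Ross's inequality for this model would say that $\cR(n,a)=1$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:model} hold, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] $\cR(n,a_n)\to1$ for every positive sequence $(a_n)$ if and only if (F1) holds.
\item[(ii)] $\cR(n,a_n)\to1$ for every positive sequence with $\liminf a_n/n\ge1$ if and only if (F2) holds.
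\item[(iii)] $\cR(n,a_n)\to1$ for every positive sequence with $\limsup(n-a_n)/\sqrt n<\infty$ if and only if (F3) holds.
\end{enumerate}
\end{theorem}

Part (i) and the Riemann--Lebesgue lemma give the following.

\begin{corollary}\label{cor:density}
If $F$ has a density, there is a sequence $\epsilon_n\to0$, depending only on $F$, such that under Assumption~\ref{ass:model}
$$
b_n(\la)\ge(1-\epsilon_n)B(n,a)
$$
for every $n$, every $a>0$ and every arrival rate $\la$ of load $a$.
\end{corollary}

\begin{remark}
The three conditions are distinct. A nontrivial mixture of a density and an atom satisfies (F2) but not (F1). A distribution on two incommensurable points satisfies (F3) but not (F2).
\end{remark}

\begin{remark}\label{rem:exact}
The factor $1-\epsilon_n$ cannot be removed, even for large $n$. Fix $n$ and take $\la=a\xi$ with $\xi_t=1+\delta\cos\om t$, so that $\mu_t=1+\delta\re(\psi(\om)e^{i\om t})$. By comparison with infinitely many servers, the system is full at time $t$ with probability at most $(a\mu_t)^n/n!$. Hence $\limsup_{a\to0}\cR(n,a)$ is at most the time average of $\xi\mu^n$, which is
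$$
1+\frac{\delta^2}2\Big(n\re\psi(\om)+\binom n2|\psi(\om)|^2\Big)+O(\delta^3).
$$
Now $\re\psi(\om)=\im\vp(\om)/\om$ and $|\psi(\om)|\le2/\om$. So the bracket is negative if $\om\im\vp(\om)<-2(n-1)$. If $S-\frac12$ is gamma distributed with shape $\frac12$ and scale $1$, then $\vp(\om)=e^{i\om/2}(1-i\om)^{-1/2}$, and such an $\om$ exists for every $n$.
\end{remark}

We prove sufficiency in Sections~\ref{sec:red}--\ref{sec:under} and necessity in Section~\ref{sec:nec}.

\subsection{Reduction to the infinite-server process}\label{sec:red}
Give every customer a service time, whether admitted or rejected. A customer with arrival time $s$ and service time $S$ is \emph{present} at $t$ if $s\le t<s+S$. Let $N_t$ count all customers present at $t$, and let $Y_t$ count the rejected ones. Then
\begin{equation}\label{eq:cover}
Y_t\ge N_t-n,\quad\text{with equality when all servers are busy.}
\end{equation}
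Fix $H\ge0$ and let $\cL$ be the counting measure of rejected arrivals in $(0,H]$. Following the decomposition in~\cite{ch}, write
\begin{equation}\label{eq:decomp}
Y_t=Y_t^\circ+(\bF*\cL)(t)+Z_t,\qquad0\le t\le H,
\end{equation}
where $Y^\circ_t$ counts the rejected customers present at $t$ who arrived by time $0$.

The service times of the customers counted by $\cL$ are iid with distribution $F$, given their arrival times. To see this, give each arrival two independent service times, and use the first upon admission and the second upon rejection. This does not change the law of the system. Thus, given $\cL$, the process $-Z$ is a centered counting function of independent departure times. Symmetrization and Doob's $L^2$ inequality for the signs, ordered by departure time, give
\begin{equation}\label{eq:noise}
\E\|Z\|\le4\sqrt{\E\cL(0,H]},\qquad\text{where }\|Z\|=\sup_{0\le t\le H}|Z_t|.
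\end{equation}

For $H\ge2$ and $z\in C[1,H]$, define
$$
\Psi_H(z)=\inf\big\{\nu[0,H]:\ \nu\text{ is a nonnegative measure on }[0,H],\ \bF*\nu\ge z\text{ on }[1,H]\big\}.
$$
The measure $\nu_0=2\sum_{0\le k\le H/h_0}\delta_{kh_0}$ satisfies $\bF*\nu_0\ge1$ on $[0,H]$. Denote its mass by $C_H$. It follows that $\Psi_H$ is finite and $C_H$-Lipschitz in the uniform norm, and it is clearly convex. Put
$$
\bar N^u_t=\frac1u\int_{t-u}^tN_s\,ds,\qquad \beta_H=2\sum_{0\le k\le H/h_0}\int_{kh_0}^\infty\bF(s)\,ds .
$$
Since $F$ has finite mean, $\beta_H=o(H)$.

\begin{lemma}\label{lem:reduce}
Fix $n$, a rate $\la$ of load $a$, and $\ell>a\,b_n(\la)$. There are stationary rates on $\R$, with means arbitrarily close to $a$, whose infinite-server processes satisfy, for all integers $0\le H\le n$,
\begin{align}
\E\sup_{0\le t\le H}(N_t-n)^+&\le(1+H)\ell,\label{eq:A}\\
\E\Psi_H(\bar N^u-n)&\le(H+\beta_H)\ell+4C_H\sqrt{H\ell}\qquad(H\ge2,\ 0<u\le1).\label{eq:B}
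\end{align}
\end{lemma}
\begin{proof}
Let $T\to\infty$ along a sequence with $\E L_T/T\to\ell_0:=a\,b_n(\la)$. Extend the restriction of $\la$ to $(0,T]$ periodically, and generate Poisson arrivals on $\R$ with this rate. Run the original loss system on $(0,T]$, and reject all arrivals outside that interval. Then move the time origin to an independent uniform point of $[0,T]$. The resulting rate is stationary, with mean $a_T=\E\Lambda_T/T\to a$.

After the shift, the mean measure of rejected arrivals has a density $l_T$. Here $Tl_T(s)$ is the expected number rejected in $[s,s+T]$ before the shift. Hence $l_T\le a_T$. Also $\limsup_Tl_T(s)\le\ell_0$ for each $s$, because $\E\Lambda_{|s|}$ and $\E(\Lambda_T-\Lambda_{T-|s|})$ are $o(T)$. A customer's rejection does not depend on that customer's service time, so the reverse Fatou lemma gives
\begin{equation}\label{eq:means}
\limsup_T\E\cL(0,H]\le H\ell_0,\qquad \limsup_T\E Y_t^\circ\le\ell_0\int_t^\infty\bF(s)\,ds .
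\end{equation}
Since $N_t-n\le Y_0^\circ+\cL(0,H]$ on $[0,H]$, we obtain~\eqref{eq:A} for large $T$.

The process $Y^\circ$ is nonincreasing. By~\eqref{eq:cover} and~\eqref{eq:decomp}, the measure
$$
\nu=\cL+2\sum_{0\le k\le H/h_0}Y^\circ_{kh_0}\delta_{kh_0}+\|Z\|\nu_0
$$
satisfies $\bF*\nu\ge N-n$ on $[0,H]$. Averaging its translates by amounts in $[0,u]$ and restricting to $[0,H]$ shows that $\Psi_H(\bar N^u-n)\le\nu[0,H]$. Now~\eqref{eq:B} follows for large $T$ from~\eqref{eq:noise} and~\eqref{eq:means}.
\end{proof}

In the next two subsections we work in the following setting.

\begin{assumption}\label{ass:seq}
Along a sequence $n\to\infty$, we are given stationary rates $\la=\la^n$ with means $a=a_n>0$, and numbers $\ell=\ell_n\le aB(n,a)$, such that~\eqref{eq:A} and~\eqref{eq:B} hold for all integers $0\le H\le n$.
\end{assumption}
We put $\xi=\la/a$ and use the notation $\mu$, $\eta$, $V^u$ of Lemma~\ref{lem:flat}. Given $\la$, the pairs of arrival and service times form a Poisson process, and $N_t$ is Poisson with mean $m_t=a\mu_t$. Our goal is
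\begin{equation}\label{eq:goal}
\liminf_{n}\frac{\ell}{aB(n,a)}\ge1 .
\end{equation}

\subsection{Overload and critical load}
\begin{lemma}\label{lem:min}
Let $\cL$ be a finite counting measure and $\nu$ a finite nonnegative measure on $[0,H]$. If $\bF*\nu\ge\bF*\cL$ at every atom of $\cL$, then $\nu[0,H]\ge\cL[0,H]$.
\end{lemma}
\begin{proof}
Let $\zeta(t)=(\nu-\cL)[0,t]$, with $\zeta(t)=0$ for $t<0$. At an atom $t$ of $\cL$, the hypothesis reads $\zeta(t)\ge\E\zeta(t-S)$. Between atoms $\zeta$ is nondecreasing. Since $S>0$, induction over the atoms gives $\zeta\ge0$.
\end{proof}

\begin{proposition}\label{prop:crit}
Let Assumption~\ref{ass:seq} hold. Then~\eqref{eq:goal} holds if $K\to-\infty$. It also holds if $K$ is bounded and $F$ satisfies (F3).
\end{proposition}
\begin{proof}
Let $K\to-\infty$. By~\eqref{eq:A} with $H=0$, we have $\ell\ge a-n$. The number $I$ of idle servers under Erlang's distribution satisfies $\Pp(I=j+1)\le(n/a)\Pp(I=j)$, so $\E I\le n/(a-n)$. Hence $aB(n,a)=a-n+\E I\le(a-n)(1+K^{-2})$, which proves~\eqref{eq:goal}.

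Now let $K$ be bounded. Then $aB(n,a)$ has exact order $\sqrt n$, by Stirling's formula and the central limit theorem. By~\eqref{eq:A} and Jensen's inequality,
$$
a\eta=2\E(m_0-a)^+\le2\ell+2|n-a|=O(\sqrt n).
$$
So $\eta\to0$. Let $N^*$ be the stationary infinite-server process with constant rate $a$. Fix an integer $H\ge2$ and $u\in(0,1]$.

\smallskip\noindent\emph{Step 1: comparison with $N^*$.}
Take the grid of mesh $1/J$ in $[0,H]$. Classify customers by the nonempty set of grid times at which they are present. Given $\la$, the class sizes are independent Poisson variables with means $a\int f(s)\xi_s\,ds$, for finitely many fixed $f\in L^1(\R)$. By Lemma~\ref{lem:flat}(a), these means are within $o(n)$ in $L^1$ of those for $N^*$. Apply the Poisson coupling to each class, given $\la$. Then $N^*$ is independent of $\la$, and at each grid time $N-m$ and $N^*-a$ differ by $o(\sqrt n)$ in $L^1$.

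Over a time $s$, each of these centered processes has an increment with second moment at most $2as$. Therefore
$$
\E\int_0^H\big|N_t-N_t^*-(m_t-a)\big|\,dt\le o(\sqrt n)+2H\sqrt{2a/J}.
$$
After averaging over windows of length $u$, the uniform norm of this difference on $[1,H]$ is at most $1/u$ times the integral. The process $m-a$ is centered and independent of $N^*$. The Lipschitz property of $\Psi_H$ and Jensen's inequality, with $J$ arbitrary, now give
\begin{equation}\label{eq:jensen}
\E\Psi_H(\bar N^{*u}-n)\le\E\Psi_H(\bar N^u-n)+o(\sqrt n)\le(H+\beta_H)\ell+o(\sqrt n).
\end{equation}

\smallskip\noindent\emph{Step 2: the loss at constant rate.}
Consider the stationary Erlang system driven by the customers of $N^*$. It is well defined because $N^*$ vanishes at arbitrarily remote past times. Use the notation of~\eqref{eq:decomp} for this system. At each loss epoch in $(1,H]$, equality holds in~\eqref{eq:cover}, and so
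$$
\bF*\cL\le N^*-n+\|Z\|\le\bar N^{*u}-n+O_u+\|Z\|,\qquad O_u:=\sup_{[1,H]}|N^*-\bar N^{*u}| .
$$
Lemma~\ref{lem:min}, applied to the restriction of $\cL$ to $(1,H]$, gives
$$
\cL(1,H]\le\Psi_H(\bar N^{*u}-n)+C_H(O_u+\|Z\|).
$$
The arrivals and the departures of $N^*$ are each Poisson with rate $a$. Doob's $L^4$ inequality on $O(H/u)$ intervals of length $2u$ gives $\E O_u\le C'_H(u^{1/4}\sqrt n+n^{1/4})$. By~\eqref{eq:noise}, $\E\|Z\|=O(n^{1/4})$. Taking expectations and using~\eqref{eq:jensen},
$$
(H-1)\,aB(n,a)\le(H+\beta_H)\ell+C_HC_H'u^{1/4}\sqrt n+o(\sqrt n).
$$
Let $n\to\infty$, then $u\to0$, then $H\to\infty$.
\end{proof}

\subsection{Underload}\label{sec:under}
\begin{proposition}\label{prop:under}
Let Assumption~\ref{ass:seq} hold with $K\to\infty$. Suppose that $F$ satisfies (F1), or that $F$ satisfies (F2) and $\rho\to1$. Then~\eqref{eq:goal} holds.
\end{proposition}
\begin{proof}
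Fix $\ep\in(0,1/2)$. Constants $C$ may depend on $F$ and $\ep$ only, and $n$ is taken large. Put
$$
h=\ep/K^2,\quad x_n=3\log K,\quad\theta_t=g(\mu_t-1),\quad\Theta=\E|\theta_0|,\quad M_t=(N_t-n)^+ .
$$
Then $m_t=a+\rho\si\theta_t$ and $\E\theta_t=0$. Also $\ell\le2K^2\ga$ by Lemma~\ref{lem:poisson}(b), and
\begin{equation}\label{eq:units}
gh=\ep\si,\qquad nh=\ep\si^2,\qquad ah=\ep\rho\si^2,\qquad \eta/h=\Theta/(\ep\si).
\end{equation}
From now on, an integer subscript $j$ on $N$, $M$, $m$ or $\theta$ refers to the time $jh$.

\smallskip\noindent\emph{Step 1: exceedances at two times.}
Let $a\,d_{ij}$ be the conditional mean number of customers present at exactly one of the times $ih$ and $jh$. We claim that if $|\theta_i|,|\theta_j|\le x_n$, then
\begin{equation}\label{eq:pair}
\E^\la(M_i\wedge M_j)\le40\ga\,(e^{\theta_i}+e^{\theta_j})\,e^{-K^2d_{ij}/64}.
\end{equation}
Label the two times so that $m_i\ge m_j$; their order in time plays no role. Let $qm_i$ be the mean number present at $ih$ but not at $jh$. The mean number present at $jh$ but not at $ih$ is at most $qm_i$. Since $m_i\le2a$, this gives $q\ge d_{ij}/4$.

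Given $\la$ and $N_i=n+y$, the variable $N_j$ is a binomial$(n+y,1-q)$ variable plus an independent Poisson variable with mean at most $qm_i$. With $z=1+\frac1{4\si}$, Markov's inequality bounds the conditional probability of $N_j>n$ by
$$
z^y\exp\{-q(z-1)(n/z-m_i)\}\le z^ye^{-qK^2/16}.
$$
Multiply by $y\pi_{m_i}(n+y)$ and sum over $y\ge1$. Lemma~\ref{lem:poisson}(a) and $z(1-\frac1{2\si})\le1-\frac1{4\si}$ give~\eqref{eq:pair}.

For an integer $w\ge1$, call $j$ \emph{$w$-regular} if $d_{j-k,j}\ge(kh\wedge h_0)/8$ for all $k\ge w$. Let $G_j^w$ be the event that $j$ is $w$-regular and $|\theta_j|\le x_n$. Put $E_w=\E[e^{\theta_0};G^w_0]$. By~\eqref{eq:pair} and stationarity, for $j-i\ge w$,
\begin{equation}\label{eq:pair2}
\E[M_i\wedge M_j;\,G_i^w\cap G_j^w]\le80\ga E_w\big(e^{-\ep(j-i)/512}+e^{-h_0K^2/512}\big).
\end{equation}
Counting recent arrivals shows that $d_{-k,0}\ge uV_0^u/2$ for every $u\le kh\wedge h_0$. Suppose $wh\le h_0$. Then $0$ is $w$-regular provided $V_0^u\ge1/2$ for all $u\le h_0$ of the form $2^iwh$, $i\ge0$. Lemma~\ref{lem:flat}(b) and~\eqref{eq:units} give
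\begin{equation}\label{eq:irreg}
\Pp(0\text{ is not $w$-regular})\le C\Theta/w\qquad(wh\le h_0).
\end{equation}

\smallskip\noindent\emph{Step 2: the upper tail of the offered load.}
By Lemma~\ref{lem:poisson} and convexity of $\Gamma$, we have $\Gamma(m_0)\ge\ga K^3\theta_0/(2x_n)$ on $\{\theta_0>x_n\}$. By~\eqref{eq:A}, $\E\Gamma(m_0)\le\ell$. Hence
\begin{equation}\label{eq:far}
\E[\theta_0;\theta_0>x_n]\le4x_n/K\to0 .
\end{equation}
In particular $\Theta=2\E\theta_0^+=O(\log K)$.

To improve this, take the indices in $[0,1/h]$ that are multiples of $w_0w$, where $w_0$ is a large integer depending only on $\ep$. There are at least $1/(hw_0w)$ and at most $1+1/h$ of them. Apply the inequality in~\eqref{eq:max} to the variables $M_j\mathbf 1_{G_j^w}$. Each has mean at least $(1-o(1))\ga E_w$, by Lemma~\ref{lem:poisson}(b). By~\eqref{eq:pair2}, the pair terms contribute at most $\ga E_w/4$ per index if $w_0$ and $n$ are large. So~\eqref{eq:A} with $H=1$ gives $2\ell\ge\ga E_w/(2hw_0w)$. Thus, uniformly in $w\ge1$,
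\begin{equation}\label{eq:Ew}
E_w\le Cw .
\end{equation}
For $0\le x\le x_n$, choose $w=\lceil e^{x/2}\sqrt{1+\Theta}\,\rceil$. Then $w=o(K^2)$, so~\eqref{eq:irreg} applies. Together with~\eqref{eq:Ew}, it gives
$$
\Pp(x<\theta_0\le x_n)\le Cwe^{-x}+C\Theta/w\le C\sqrt{1+\Theta}\,e^{-x/2}.
$$
Integrating and using~\eqref{eq:far}, we get $\Theta\le C\sqrt{1+\Theta}$. We conclude that
\begin{equation}\label{eq:ui}
\Theta\le C,\qquad\lim_{x\to\infty}\limsup_n\E[\theta_0;\theta_0>x]=0 .
\end{equation}

\smallskip\noindent\emph{Step 3: the departure rate is nearly constant.}
Let $D_j=(F*V^h)_{jh}$. Then $ahD_j$ is the conditional mean number of infinite-server departures in $((j-1)h,jh]$. By~\eqref{eq:units} and~\eqref{eq:ui}, $\eta/h\le C/\si$. Hence $\E|D_0-1|\to0$. Under (F1) this is Lemma~\ref{lem:flat}(c). If instead $\rho\to1$, then $\si\to\infty$ and it follows from Lemma~\ref{lem:flat}(b). Choose $\delta_n\downarrow0$ such that $\Pp(|D_0-1|>\delta_n)\to0$.

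For fixed $k$, counting the customers present at $-kh$ who leave by time $0$ gives
$$
\frac{d_{-k,0}}{kh}\ge\frac1k\sum_{-k<j\le0}D_j-F(kh)V_0^{kh}.
$$
The right side tends to $1$ in probability. Use this for $k<w$ and~\eqref{eq:irreg} for $k\ge w$, and then let $w\to\infty$. It follows that $\Pp(0\text{ is $1$-regular})\to1$.

Fix $J\ge1$ and $A>0$. Call a block of $J+1$ consecutive indices \emph{good} if each of its indices $j$ is $1$-regular and satisfies $|\theta_j|\le A$ and $|D_j-1|\le\delta_n$. Let $G$ be the event that $\{0,\dots,J\}$ is good. Then $\limsup_n\Pp(G^c)\le C(J+1)/A$. Since $\E[\theta_j;G]\ge-\E[\theta_j^+;G^c]$, we obtain from~\eqref{eq:ui} that
\begin{equation}\label{eq:mean}
\liminf_{A\to\infty}\ \liminf_n\ \min_{0\le j\le J}\E[1+\theta_j;G]\ge1 .
\end{equation}

\smallskip\noindent\emph{Step 4: one good block.}
In this step we condition on a rate in $G$. Error terms are uniform over $G$ for fixed $\ep$, $J$ and $A$. Define $\alpha_i$, $X$, $k_j$ and $\Phi$ as in Lemma~\ref{lem:walk}, with $\theta=(\theta_0,\dots,\theta_J)$ and with $\ep'=(1+\delta_n)\ep$ in place of $\ep$. By~\eqref{eq:cons}, the mean number of arrivals in $((i-1)h,ih]$ is
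$$
ahD_i+\rho\si(\theta_i-\theta_{i-1})\in[\alpha_i-2\delta_nah,\ \alpha_i].
$$
In particular $\theta$ is admissible. Also $\alpha_i=O(ah)$, by~\eqref{eq:alpha} and~\eqref{eq:units}.

We claim that, given $N_j=n+y$, the vectors $(N_i-N_j)_{j<i\le J}$ and $(X_i-X_j)_{j<i\le J}$ can be coupled within $o(\si)$ in $L^1$, uniformly in $1\le y\le\si\sqrt K$. We take $j=0$, the other cases being identical. Write
$$
N_i-N_0=\sum_{l=1}^i(U_l-U_l')-U''_i .
$$
Here $U_l$ counts arrivals in the $l$th interval, and $U'_l$ counts the customers present at time $0$ who leave in that interval. The variable $U_i''$ counts those who arrive after $0$ and leave by $ih$.

The $U_l$ are independent Poisson variables with means $\alpha_l+o(\si^2)$. The variable $U_i''$ is Poisson with mean at most $F(Jh)\sum_l\alpha_l=o(ah)$, so its centered version is $o(\si)$ in $L^1$. Independently of these, $(U'_l)$ is multinomial with $n+y$ trials. Its cell probabilities satisfy $m_0q_l=ahD_l-o(ah)$, so $q_l=h(1+o(1))$.

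Replace the number of trials by an independent Poisson variable with mean $n+y$. This changes each $U_l'$ by $O(h\sqrt n)=O(\si/K)$ in $L^1$. It makes them independent Poisson variables with means $\ep'\si^2+o(\si^2)$. The Poisson coupling now matches the two centered vectors within $o(\si)$. Their means also agree within $o(\si)$: since $n+y-m_0=g(1+o(1))$,
\begin{align*}
\E^\la[N_i-N_0\mid N_0=n+y]&=m_i-m_0-(n+y-m_0)\sum_{l=1}^iq_l\\
&=\rho\si(\theta_i-\theta_0)-i\ep'\si+o(\si)=\E X_i+o(\si).
\end{align*}
This proves the claim.

On $\{N_j=n+y\}$ with $y\ge1$,
$$
\Big(M_j-\max_{j<i\le J}M_i\Big)^+=y\wedge\min_{j<i\le J}(N_j-N_i)^+ .
$$
The right side is $1$-Lipschitz in the increments. By the claim and Lemma~\ref{lem:poisson}(b), the $\E^\la$-expectation of the left side is at least
$$
(1-o(1))\ga\si^{-2}e^{\theta_j}\sum_{1\le y\le\si\sqrt K}\rho^{y-1}\big(\E(y\wedge k_j)-o(\si)\big).
$$
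Now use $\sum_{y\ge1}\rho^{y-1}(y\wedge k)=\si^2(1-\rho^k)$, $\sum_{y\ge1}\rho^{y-1}=\si$ and~\eqref{eq:tail}. Summing over $j$ with the identity in~\eqref{eq:max}, and then applying Lemma~\ref{lem:walk}, we obtain on $G$
\begin{equation}\label{eq:block}
\frac1\ga\,\E^\la\max_{0\le j\le J}M_j\ge\Phi(\theta)-o(1)\ge\Phi(0)\sum_{j=0}^Jp_j(1+\theta_j)-o(1).
\end{equation}
The numbers $p_j$ and $\Phi(0)$ are deterministic, and $\Phi(0)\ge(J+1)(\ep-C_0\ep^{5/4}-o(1))$.

\smallskip\noindent\emph{Step 5: summing over blocks.}
Fix an integer $H\ge1$. The grid in $[0,H]$ contains $(1+o(1))HK^2/(\ep(J+1))$ disjoint consecutive blocks. Apply the inequality in~\eqref{eq:max} to the maxima of $M$ over those that are good. The minimum of two block maxima is at most the sum of $M_i\wedge M_j$ over $i$ in one block and $j$ in the other. By~\eqref{eq:pair2} and~\eqref{eq:Ew} with $w=1$, the expected pair terms between one block and all later ones total at most
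$$
C\ga\Big(\sum_{k\ge1}ke^{-\ep k/512}+(J+1)\frac Hh\,e^{-h_0K^2/512}\Big)\le C\ga
$$
for large $n$. The constant does not depend on $A$, $J$ or $H$. Combine this with~\eqref{eq:A} and~\eqref{eq:block}. Letting $n\to\infty$ and then $A\to\infty$, and using~\eqref{eq:mean}, we find
$$
(1+H)\liminf_n\frac{\ell}{K^2\ga}\ge H\Big(1-C_0\ep^{1/4}-\frac{C}{\ep(J+1)}\Big).
$$
Let $J\to\infty$, then $\ep\to0$, then $H\to\infty$. Since $aB(n,a)\sim K^2\ga$, this is~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Suppose $\cR(n,a_n)<c<1$ along a subsequence. By Lemma~\ref{lem:reduce} and continuity of $B(n,\cdot)$, we obtain Assumption~\ref{ass:seq} with means $a$ satisfying $|a-a_n|\le1$ and with $\ell\le c\,aB(n,a)$. Pass to a further subsequence along which $K$ converges in $[-\infty,\infty]$. If the limit is not $+\infty$, Proposition~\ref{prop:crit} gives a contradiction. The limit $+\infty$ is excluded in case (iii), and it forces $\rho\to1$ in case (ii). So in the remaining cases Proposition~\ref{prop:under} gives a contradiction.
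\end{proof}

\subsection{Arrival rates that beat Erlang's formula}\label{sec:nec}
\subsubsection{Sinusoidal rates}
\begin{proposition}\label{prop:sine}
If (F1) fails, there is $\delta\in(0,1)$ such that for each $\rho\in(0,\delta]$ we have $\cR(n,\rho n)\le1-\delta$ for infinitely many $n$.
\end{proposition}
\begin{proof}
We first show that $\liminf_{\om\to\infty}\im\vp(\om)<0$. Let $e_\om(s)=e^{i\om s}$, and let $\mathcal S$ be the set of weak limit points of $e_\om$ in $L^2(F)$ as $\om\to+\infty$. The unit ball is weakly compact and metrizable. The set $\mathcal S$ is weakly closed, and it is invariant under multiplication by $e_t$ for every real $t$.

Since (F1) fails, $e_{\om_k}\to\chi\ne0$ weakly for some $\om_k\to\infty$, with $|\chi|\le1$. The elements $\chi e_{-t-\om_k}$ of $\mathcal S$ converge weakly to $|\chi|^2e_{-t}$, which therefore lies in $\mathcal S$. The imaginary part of its integral is $-\int|\chi(s)|^2\sin(ts)F(ds)$. This is negative for small $t>0$, because $0<\int|\chi(s)|^2s\,F(ds)<\infty$.

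Thus there are $c\in(0,1]$ and a sequence $\om\to\infty$ with $\im\vp(\om)\le-c$. Put $s=c/16$ and $\delta=c^2/128$. For $\rho\le\delta$, take
$$
n=\lfloor s\om/(1-\rho)\rfloor,\qquad a=\rho n,\qquad\la_t=a\xi_t,\qquad\xi_t=1+\cos\om t .
$$
Then $g/\om\to s$, and $\theta_t=g(\mu_t-1)=g\re(\psi(\om)e^{i\om t})$ satisfies $|\theta_t|\le2s+o(1)$. The time average of $\xi\theta$ is $g\re\psi(\om)/2\le-cs/2+o(1)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the time average of $\xi e^\theta$ is at most $1-cs/2+4s^2+o(1)=1-2\delta+o(1)$.

The number of busy servers is stochastically dominated by a Poisson variable with mean $m_t=a\mu_t$. By Lemma~\ref{lem:poisson}(a), an arrival at time $t$ is blocked with probability at most
$$
\frac{\pi_{m_t}(n)}{1-m_t/n}\le\frac{B(n,a)e^{\theta_t}}{1-\rho-o(1)}.
$$
Hence $\cR(n,a)\le(1-2\delta)/(1-\delta)+o(1)$, which is eventually below $1-\delta$.
\end{proof}

\subsubsection{Periodic bursts}
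For $\tau>0$, let $\kappa(\tau)=\E(\lceil S/\tau\rceil-S/\tau)$.

\begin{lemma}\label{lem:burst}
If $a<n$ and $\si\tau\kappa(\tau)\le1/2$, then $\cR(n,a)\le8e^{g\tau\kappa(\tau)}/(\tau K^2)$.
\end{lemma}
\begin{proof}
Let arrivals occur in bursts of length $\delta$ separated by pauses of length $\tau$, with $a(\tau+\delta)$ expected arrivals per burst. A customer from $i$ bursts earlier can be present during the current burst only if $S>i\tau$. So the number $N'$ of customers, admitted or not, who are present at some time in the burst is Poisson with mean at most
$$
a(\tau+\delta)\sum_{i\ge0}\bF(i\tau)=a(1+\delta/\tau)(1+\tau\kappa(\tau)).
$$
If the burst has any loss, then $N'$ includes $n$ admitted customers and all those lost in the burst. So at most $(N'-n)^+$ are lost. Letting $\delta\to0$ gives
$$
\cR(n,a)\,aB(n,a)\le\Gamma\big(a(1+\tau\kappa(\tau))\big)/\tau .
$$
Apply Lemma~\ref{lem:poisson}(a) with $\theta=g\tau\kappa(\tau)\le K^2/2$, and use $aB(n,a)\ge K^2\ga$.
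\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Part (i) follows from Proposition~\ref{prop:sine}.

If (F3) fails, then $S\in\tau\mathbb Z$ almost surely for some $\tau>0$, and $\kappa(\tau)=0$. With $a_n=n-4\sqrt{n/\tau}$, Lemma~\ref{lem:burst} gives $\cR(n,a_n)\le1/2$ for all large $n$. This proves (iii).

If (F2) fails, then $\vp(\om)\to1$ along some sequence $\om\to\infty$. Along it, the distance from $\om S/(2\pi)$ to $\mathbb Z$ tends to zero in probability. Fix $t>0$ and put $1/\tau=\om/(2\pi)-t$. Then $S/\tau$ lies below an integer by $tS$, up to an error that vanishes in probability. Hence $\limsup\kappa(\tau)\le\E(1\wedge tS)\le t$. As $t$ is arbitrary, there are positive $\tau_k\to0$ and $\delta_k\to0$ with $\kappa(\tau_k)\le\delta_k^2$. Take
$$
n_k=\lceil\delta_k^{-3}\tau_k^{-1}\rceil,\qquad a_{n_k}=(1-\delta_k)n_k,
$$
passing to a subsequence so that $n_k$ increases, and put $a_n=n$ for all other $n$. Along $n_k$ we have $\si=1/\delta_k$ and $\tau_kK^2\sim1/\delta_k$. Also $g\tau_k\kappa(\tau_k)\le1+o(1)$ and $\si\tau_k\kappa(\tau_k)\to0$. Lemma~\ref{lem:burst} gives $\cR(n_k,a_{n_k})\to0$, although $a_n/n\to1$. This proves (ii).
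\end{proof}

\section{Conclusions}
For a fixed service distribution with a density and finite mean, a constant rate minimizes the long-run blocking of the $M_t/G/n/n$ model up to a relative error that vanishes as $n\to\infty$, uniformly in the load. The optimal blocking is therefore asymptotically insensitive to the service density, even though the blocking under a given time-varying rate is not. Without a density, Theorem~\ref{thm:main} gives the exact condition for each of three ranges of load. Our argument gives no rate of convergence. Remark~\ref{rem:exact} shows that the exact inequality can fail for every $n$ under the density assumption alone. We leave open whether it holds for all large $n$ when the density is sufficiently smooth.

\end{document}
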